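\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage[UKenglish]{babel}
\usepackage{amssymb, amsmath, amsthm, mathtools, bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\crefname{observation}{Observation}{Observations}

\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\pb}{\bm{p}}
\newcommand{\qb}{\bm{q}}
\newcommand{\rb}{\bm{r}}
\newcommand{\ssb}{\bm{s}}
\newcommand{\auction}{\mathcal{A}}
\newcommand{\menu}{\mathcal{M}}
\newcommand{\caps}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Strategyproof Approximations to the Arctic Product-Mix Auction\\ with Private Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
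\maketitle

\begin{abstract}
Bidders in an Arctic product-mix auction have hard budgets and linear values for several divisible goods. We give a deterministic mechanism in which it is a dominant strategy to report both values and budgets truthfully, and every bidder obtains at least the surplus she would have in competitive equilibrium if $1/e$ of the supply were offered. The auctioneer covers its separable convex piecewise-linear costs. If budgets cannot be overstated, every bidder can be guaranteed $1/e$ of her competitive surplus at the full supply. If they are public, she can be guaranteed $1/e$ of her competitive bundle. For deterministic mechanisms, neither of these two guarantees holds with any positive constant under the next weaker assumption on budgets. For $m$ bidders with private budgets and no costs, we also obtain a deterministic strategyproof $O(\log m)$-approximation to liquid welfare. We do not show that the mechanisms for non-public budgets can be run exactly in polynomial time.
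\end{abstract}

\section{Introduction}
\label{section:introduction}

The Arctic product-mix auction sells several divisible assets at once to bidders who each have a fixed sum to spend. \citet{Klemperer2018} designed it for the holders of blocked Icelandic accounts, and it has since been put forward as a way of restructuring sovereign debt \citep{Willems2021}. A bid states a budget and a value per unit of each asset, and the auction selects a competitive equilibrium for the bids it receives. That equilibrium can now be found quickly. Following the polynomial algorithms of \citet{Vazirani2025} and \citet{GLV2026}, \citet{BKL2026} obtain a strongly polynomial one by removing the auctioneer's costs and applying the algorithm of \citet{GTV2026}.

What these algorithms find is the equilibrium of the \emph{reported} market, and bidders have reasons to misreport. Suppose that one unit of one good is for sale, and two bidders each have value $2$ and budget $1$. Truthful bids lead to a price of $2$ and leave no surplus. A bidder who instead reports a budget of $1/2$ receives $1/3$ of the good and earns $1/6$.

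Without budgets, the Vickrey--Clarke--Groves mechanism would remove such incentives and keep the competitive allocation. With budgets, deterministic strategyproof auctions cannot be Pareto efficient, either for one good when budgets are private \citep{DLN2012} or for heterogeneous goods when they are public \citep{DHS2015}. Clinching auctions avoid these obstacles when budgets are public and each bidder has a single value \citep{DLN2012,GMP2015}. Other strategyproof mechanisms approach competitive outcomes as the market becomes large \citep{Kovalenkov2002,Hashimoto2018}. But a debt exchange involves several assets, and it may be dominated by a few creditors. How much of the competitive outcome can a strategyproof auction promise each of them?

Our main result is a deterministic mechanism that is strategyproof in both values and budgets, and gives \emph{every} bidder at least her competitive surplus in the Arctic auction with $1/e$ of the supply (\cref{theorem:private}). Equivalently, an auctioneer with $e$ times the supply can make truthful bidding dominant without making any bidder worse off than in competitive equilibrium. There may be any number of bidders and goods, and the auctioneer always covers its separable convex piecewise-linear costs. We know of no earlier deterministic mechanism with a constant-factor guarantee of this kind for heterogeneous goods and private budgets.%
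\footnote{Throughout, a bidder's preferences are those of a single Arctic bid. We do not consider bidders who control several bids, or coalitions.}

An auctioneer who knows more about the budgets can promise more, and we determine which kind of promise each level of knowledge supports. If bidders must deposit the budgets they report, and so cannot overstate them, every bidder can be guaranteed $1/e$ of her competitive surplus at the \emph{full} supply (\cref{theorem:deposit}). Without deposits, no deterministic mechanism guarantees any positive constant fraction of it (\cref{theorem:no-surplus}). If budgets are public, every bidder can be given at least $1/e$ of her competitive \emph{bundle} for at most $1/e$ of its price (\cref{theorem:public}). With deposits alone, no positive constant fraction of that bundle's value can be guaranteed (\cref{theorem:no-value}).

The losses are small for bidders who are small. Call a bidder's ``market share'' $\sigma=\beta/(\beta+R)$, where $\beta$ is her budget and $R$ is, roughly, the smallest revenue that any good would raise in her absence. In all three positive results the factor $1/e$ improves to $e^{-\sigma}\geq 1-\sigma$, although for private budgets the auctioneer must fix a bound on $\sigma$ in advance. A loss of surplus proportional to $\sigma$ is unavoidable, even with two goods and public budgets (\cref{proposition:rate}).

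Our last mechanism concerns liquid welfare, the sum of the bidders' values when each is capped at her budget. \citet{DPL2014} proposed this objective, and gave a deterministic $O(\log m)$-approximation for $m$ bidders with private budgets and decreasing marginal values for a \emph{single} good. Randomised mechanisms achieve constant factors for one good \citep{LuXiao2015}, and for several goods in large markets \citep{LuXiao2017}. We give a deterministic $O(\log m)$-approximation for private budgets and linear values over \emph{any number} of divisible goods without costs (\cref{theorem:liquid}). The bound holds even if only the bidders' surpluses are counted, and in that form it is tight.

We start from the Partial Allocation mechanism of \citet{CGG2013} for Fisher markets. It gives each agent a fraction, at least $1/e$, of her equilibrium bundle, and the fraction depends on the harm she does to the others. It uses no payments, and the designer sets the budgets. Two devices used by \citet{BKL2026} let us carry it over to the Arctic auction. Buyback bids stand in for the auctioneer's costs, and unspent money is treated as a good. The result is a ``contract'' in which a bidder pays a stake and receives a multiple of her equilibrium holdings of goods and cash. This deals with public budgets.%
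\footnote{For one good and public budgets, \citet{DPL2014} implement the competitive allocation itself. For equal budgets and no payments, \citet{CGG2013} give a second mechanism whose loss vanishes as all prices become large.}

Eliciting budgets requires a further step. Contracts with different stakes form a ``menu'' that depends only on the other bids, so letting each bidder choose from her menu is strategyproof. The difficulty is feasibility. Different bidders choose contracts that come from different hypothetical auctions, and their choices might exceed the supply. We rule this out with a monotonicity property of Arctic equilibria: when a bidder lowers her budget, there is a new equilibrium in which she receives no more of \emph{any} good (\cref{proposition:monotone}). All the choices can therefore be bounded in terms of a single equilibrium allocation.

All our mechanisms may leave goods unsold, and we do not address whether $1/e$ is the best constant. Only the mechanism for public budgets comes with a revenue guarantee beyond covering costs. It is computed from $m+1$ Arctic equilibria. The others optimise over a continuum of stakes, and we have no efficient algorithm for doing so exactly; \cref{section:computing} gives approximate versions of two of them.

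\Cref{section:model} sets out the model. \Cref{section:values} constructs the contracts and treats public budgets. \Cref{section:budgets} proves the monotonicity property and the main result. \Cref{section:liquid} turns to liquid welfare, and \cref{section:limits} contains the impossibility results.

\section{The Arctic Product-Mix Auction}
\label{section:model}

There are $n$ divisible goods and $m$ bidders. Good $i$ is supplied in finitely many steps, of widths $s_{ik}>0$ and marginal costs $0\leq c_{i1}<c_{i2}<\cdots$. The cost of a bundle is that of filling it from the cheapest steps, and nothing can be supplied beyond the last step. The auction is \emph{costless} if every good has a single step, of cost zero. For an auction $\auction$ and $\rho>0$, let $\auction_\rho$ be the auction in which every width is multiplied by $\rho$.

A bidder's type is a bid $(\beta;\rb)$, with budget $\beta>0$ and values $\rb\in\R^n_{\geq0}$. Her utility from receiving $\yb$ and paying $t$ is $\rb\cdot\yb-t$ if $t\leq\beta$, and $-\infty$ otherwise. For prices $\qb\geq\bm0$, define
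\[
\alpha(\qb)\coloneqq\min\{a\geq1\mid \rb\leq a\qb\},
\]
with $\alpha(\qb)=\infty$ if there is no such $a$. This is her best bang per buck, counting the option of keeping her money. Superscripts identify the bidder, as in $\beta^j$, $\rb^j$ and $\alpha^j$.

A \emph{competitive equilibrium} $(\pb,\xb)$ gives each bidder a bundle $\xb^j$ that she demands at prices $\pb$, such that the total maximises the auctioneer's profit at these prices. By convention, no bidder receives a good she values at zero in equilibrium. Bidder $j$ demands $\xb^j$ exactly when $\alpha^j(\pb)<\infty$, every good in $\xb^j$ satisfies $r^j_i=\alpha^j(\pb)p_i$, and $\pb\cdot\xb^j\leq\beta^j$, with equality if $\alpha^j(\pb)>1$. In that case
\begin{equation}
\label{eq:demand}
\rb^j\cdot\xb^j+\beta^j-\pb\cdot\xb^j=\alpha^j(\pb)\beta^j .
\end{equation}
Her \emph{competitive surplus} is her equilibrium utility, $\beta^j(\alpha^j(\pb)-1)$.

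A costless auction has an equilibrium, and its equilibrium prices are unique \citep{Conitzer2022,FGL2025}. Every good that somebody values has a positive price and is sold out. Any other good has price zero.

\subsection{Removing the costs}

The cost-removal reduction of \citet{BKL2026} replaces step $k$ of good $i$ by a costless \emph{variety} with supply $s_{ik}$. Bidders value all varieties of a good equally. Each variety with $c_{ik}>0$ also attracts a \emph{buyback bid}, with budget $c_{ik}s_{ik}$, value $c_{ik}$ for that variety, and value zero for the rest. Equilibria of the original and transformed auctions correspond in both directions, and corresponding equilibria give each bidder the same quantity of each good for the same payment (their Theorem~1 and the proof of their Proposition~2). In particular, competitive surpluses do not depend on the choice of equilibrium. We also use their Observation~3 and Lemma~1, in the following form.

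\begin{observation}
\label{observation:varieties}
In equilibrium, the price of a variety is at least its marginal cost. If it is strictly greater, the variety is a cheapest variety of its good.
\end{observation}
\begin{proof}
At a lower price the buyback bid would demand more than the supply. At a higher price the variety is sold out and no buyback bid takes it, so a bidder does. She buys only the cheapest varieties of any good.
\end{proof}

We work in the transformed auction from now on, call its varieties goods, and write $\ssb$ for their supplies. Buyback bids count among the bids, but they are not strategic and the auctioneer retains whatever they would receive.

Fix a bidder $j$, and let $\pb^0$ be the equilibrium prices when her bid is removed. For each original good, consider the total value at $\pb^0$ of the supplies of its cheapest varieties, and let $R^j$ be the smallest of these totals. In a costless auction, $R^j=\min_i p^0_is_i$. Define
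\[
\sigma^j(b)\coloneqq\frac{b}{b+R^j}\in(0,1]\qquad(b>0).
\]
Bidder $j$'s \emph{market share} is $\sigma^j\coloneqq\sigma^j(\beta^j)$. Note that $\pb^0$ and $R^j$ do not depend on her bid.

\subsection{Mechanisms}

A \emph{mechanism} maps each profile of reported types deterministically to bundles $\yb^j$ and payments $t^j$. We require that the bundles can be supplied together, that the payments cover the cost of doing so, and that $0\leq t^j\leq\min\{\beta^j,\rb^j\cdot\yb^j\}$ for the reported types. It is \emph{strategyproof} if no bidder can gain from an available misreport, whatever the others report. Values can always be misreported. For budgets we distinguish three cases.
\begin{itemize}
\item With \emph{public budgets}, a bidder must report her true budget.
\item With \emph{deposits}, she may report any budget up to her true one.%
\footnote{The distinction between understating and overstating a budget appears in \citet{CheGale2000} and \citet{BCMX2010}.}
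\item With \emph{private budgets}, she may report any budget.
\end{itemize}

In each of our mechanisms, the bundles fit within the supplies of the varieties, and each bidder pays at least the value of her bundle at her own prices $\pb^0$. By \cref{observation:varieties}, this is enough to cover the auctioneer's costs.

\section{Eliciting Values}
\label{section:values}

We first measure how much one bid affects the rest of the auction. We then use this measure to adjust her equilibrium bundle and payment, so that she cannot gain by misreporting her values. Throughout this section, fix a bidder $j$ and all the other bids, and write $\sigma(b)$ for $\sigma^j(b)$.

\subsection{Comparing equilibria}

The first lemma uses a standard argument about the goods whose prices change most; compare Proposition~1 of \citet{BKL2026}.

\begin{lemma}
\label{lemma:compare}
Let $(\pb,\xb)$ and $(\pb',\xb')$ be equilibria of two auctions that differ only in bid $j$. This bid may be absent from either auction, in which case its bundle is $\bm0$. Let $\theta\geq1$ and $S=\{i\mid p_i>\theta p'_i\}$.
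\begin{enumerate}[label=(\roman*)]
\item A bid that is present with the same values in both auctions, and buys from $S$ in the first, spends its whole budget on $S$ in the second.
\item We have $\sum_{i\in S}(p_i-p'_i)s_i\leq\sum_{i\in S}(p_ix^j_i-p'_ix'^j_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the bid buys $i\in S$ at $\pb$, then $r_i/p'_i>\theta r_i/p_i=\theta\alpha(\pb)\geq1$. Any good $h\notin S$ that it values has $r_h/p'_h\leq\theta r_h/p_h\leq\theta\alpha(\pb)$. So at $\pb'$ it strictly prefers $i$ to cash and to every good outside $S$, which proves (i). Hence every bid other than $j$ spends at least as much on $S$ in the second equilibrium as in the first. In each equilibrium, total spending on $S$ equals the value of the supply of $S$. This gives (ii).
\end{proof}

If the largest ratio $p_i/p'_i$ exceeds $1$, the goods that attain it form such a set $S$, with $\theta$ slightly below that ratio.

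\begin{corollary}
\label{corollary:impact}
Let $(\pb,\xb)$ be an equilibrium in which bid $j$ has budget $b$. Then
\[
\pb^0\leq\pb,\qquad(\pb-\pb^0)\cdot\ssb\leq\pb\cdot\xb^j,\qquad\pb-\pb^0\leq\sigma(b)\pb .
\]
\end{corollary}
\begin{proof}
The first two claims follow from \cref{lemma:compare}(ii) with $\theta=1$, applied to the two auctions in each order. The third is immediate if $R^j=0$ or $\pb=\pb^0$. Otherwise $\pb^0>\bm0$. Let $\lambda=\max_ip_i/p^0_i>1$, and let $S$ be the set where it is attained.

By \cref{observation:varieties}, a variety in $S$ is priced above its marginal cost at $\pb$, so it is a cheapest variety of its good at $\pb$. Every variety of that good which is cheapest at $\pb^0$ therefore has price ratio at least $\lambda$, and so lies in $S$. Thus $\sum_{i\in S}p^0_is_i\geq R^j$, and \cref{lemma:compare}(ii) gives $(\lambda-1)R^j\leq b$. It follows that $\pb^0\geq\pb/\lambda\geq(1-\sigma(b))\pb$.
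\end{proof}

Now define
\[
L(\qb)\coloneqq\qb\cdot\ssb+\sum_{k\neq j}\beta^k\log\alpha^k(\qb),
\qquad
D(\qb)\coloneqq L(\qb)-L(\pb^0),
\]
where the sum includes the buyback bids. The function $L$ is the dual Eisenberg--Gale objective of the auction without $j$ \citep[see][]{Cole2017}. We derive what we need about it from one inequality. For any bid $(b;\rb)$, prices $\pb,\qb\geq\bm0$, and bundle $\yb$ with $\pb\cdot\yb\leq b$,
\begin{equation}
\label{eq:key}
\rb\cdot\yb+b-\pb\cdot\yb
\;\leq\;\alpha(\qb)\bigl(b+(\qb-\pb)\cdot\yb\bigr)
\;\leq\;\alpha(\qb)\,b\,e^{(\qb-\pb)\cdot\yb/b}.
\end{equation}
The first step uses $\rb\leq\alpha(\qb)\qb$ and $\alpha(\qb)\geq1$, and the second uses $1+z\leq e^z$.

\begin{lemma}
\label{lemma:subgradient}
Let $(\pb,\xb)$ be an equilibrium for some bid of bidder $j$. Then
\[
D(\qb)\geq D(\pb)+(\qb-\pb)\cdot\xb^j\qquad\text{for all }\qb\geq\bm0 .
\]
If her bid has budget $b$, then $0\leq D(\pb)\leq(\pb-\pb^0)\cdot\xb^j\leq\sigma(b)\,b$.
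\end{lemma}
\begin{proof}
By \eqref{eq:demand} and \eqref{eq:key}, every bid $k$ satisfies
\begin{equation}
\label{eq:one-bid}
\beta^k\log\alpha^k(\pb)\leq\beta^k\log\alpha^k(\qb)+(\qb-\pb)\cdot\xb^k .
\end{equation}
Unsold goods have price zero, so $(\qb-\pb)\cdot\sum_k\xb^k\leq(\qb-\pb)\cdot\ssb$. Summing \eqref{eq:one-bid} over $k\neq j$ now gives the first claim. The same argument in the auction without $j$ shows that $\pb^0$ minimises $L$, so $D\geq0$. The upper bounds follow by taking $\qb=\pb^0$ and applying \cref{corollary:impact}.
\end{proof}

\subsection{The contracts}

Suppose that bidder $j$ bids $(b;\rb')$, and that $(\pb,\xb)$ is a resulting equilibrium. The associated \emph{contract with stake $b$} is the pair
\begin{equation}
\label{eq:contract}
\yb\coloneqq e^{D(\pb)/b}\,\xb^j,
\qquad
t\coloneqq b-e^{D(\pb)/b}\,(b-\pb\cdot\xb^j).
\end{equation}
We say that it is \emph{generated by} $\rb'$. In words, she pays the stake, and receives $e^{D(\pb)/b}$ times her equilibrium holdings of both goods and unspent cash. Up to a constant factor, this multiplier is the fraction that \citet{CGG2013} use in Fisher markets. The set of all contracts with stake $b$ depends only on the other bids.

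For her true values $\rb$, let $\pb(b)$ be the equilibrium prices when she bids $(b;\rb)$, and put
\[
u(b)\coloneqq b\,\alpha(\pb(b))\,e^{D(\pb(b))/b}-b .
\]

\begin{lemma}
\label{lemma:contracts}
Contracts have the following properties.
\begin{enumerate}[label=(\roman*)]
\item The contract \eqref{eq:contract} satisfies $\xb^j\leq\yb\leq e^{\sigma(b)}\xb^j$ and $\pb^0\cdot\yb\leq t\leq\pb\cdot\xb^j$.
\item Every contract with stake $b$ satisfies $\rb\cdot\yb-t\leq u(b)$, with equality if it is generated by $\rb$.
\item The function $u$ is continuous on $\R_{>0}$, and $u(b)\geq b\bigl(\alpha(\pb(b))-1\bigr)+D(\pb(b))\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=D(\pb)/b$. By \cref{lemma:subgradient}, $0\leq z\leq\sigma(b)$. This gives the bounds on $\yb$ and the upper bound on $t$. Since $e^z(1-z)\leq1$, we also have
\[
t\geq e^z\bigl(b(1-z)-b+\pb\cdot\xb^j\bigr)=e^z\bigl(\pb\cdot\xb^j-D(\pb)\bigr)\geq e^z\,\pb^0\cdot\xb^j=\pb^0\cdot\yb .
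\]

For (ii), let $\qb=\pb(b)$. Applying \eqref{eq:key} and then \cref{lemma:subgradient},
\[
\rb\cdot\yb-t+b
=e^{D(\pb)/b}(\rb\cdot\xb^j+b-\pb\cdot\xb^j)
\leq b\,\alpha(\qb)\,e^{(D(\pb)+(\qb-\pb)\cdot\xb^j)/b}
\leq b\,\alpha(\qb)\,e^{D(\qb)/b}.
\]
If the contract is generated by $\rb$, then $\pb=\qb$ and equality holds by \eqref{eq:demand}.

For (iii), combining \cref{lemma:subgradient} with \eqref{eq:one-bid} for bid $j$ shows that $\pb(b)$ attains the minimum in
\begin{equation}
\label{eq:delta}
\Delta(b)\coloneqq\min_{\qb\geq\bm0}\{D(\qb)+b\log\alpha(\qb)\},
\qquad\text{so that}\qquad u(b)+b=b\,e^{\Delta(b)/b}.
\end{equation}
The function $\Delta$ is finite and concave on $\R_{>0}$, and hence continuous. The lower bound holds because $ae^z\geq a+z$ for $a\geq1$ and $z\geq0$.
\end{proof}

\begin{theorem}
\label{theorem:public}
With public budgets, there is a strategyproof mechanism with the following property. For a competitive equilibrium $(\pb,\xb)$ of the reported auction, each bidder $j$ receives $f^j\xb^j$ and pays $t^j$, where
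\[
e^{-\sigma^j}\leq f^j\leq1,
\qquad
(1-\sigma^j)\,e^{-\sigma^j}\,\pb\cdot\xb^j\leq t^j\leq e^{-\sigma^j}\,\pb\cdot\xb^j .
\]
In particular, she obtains at least a fraction $e^{-\sigma^j}\geq1/e$ of her competitive bundle and of her competitive surplus.
\end{theorem}
\begin{proof}
Give bidder $j$ the contract with stake $\beta^j$ associated with $(\pb,\xb)$, with both bundle and payment multiplied by $e^{-\sigma^j}$. This factor does not depend on her reported values, so \cref{lemma:contracts}(ii) gives strategyproofness. \Cref{lemma:contracts}(i) gives the bounds on $f^j$, and hence feasibility, as well as the upper bound on $t^j$. It also gives $t^j\geq f^j\pb^0\cdot\xb^j$. So costs are covered, and the lower bound on $t^j$ follows from \cref{corollary:impact}.
\end{proof}

The mechanism needs the equilibrium of the whole auction and of the auction without each bidder. The algorithm of \citet{BKL2026} finds these in strongly polynomial time. The remaining work consists of polynomially many arithmetic operations, logarithms and exponentials.

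\section{Eliciting Budgets}
\label{section:budgets}

A bidder's utility $u(b)$ can fall as her stake rises, so the mechanism of \cref{theorem:public} may reward her for understating her budget. We remove this incentive by choosing the best stake on her behalf, while her full reported budget is used to compute the other bidders' contracts. We must show that the resulting bundles can be supplied together.

\subsection{Monotonicity of equilibrium bundles}

It is known that prices are monotone in budgets \citep{Conitzer2022}. We need the corresponding statement for a bidder's own bundle, good by good. Since allocations need not be unique, the new equilibrium has to be chosen with care.

\begin{proposition}
\label{proposition:monotone}
Let $(\pb,\xb)$ be an equilibrium in which bidder $j$ bids $(\beta;\rb)$, and let $0<b\leq\beta$. If she bids $(b;\rb)$ instead, there is an equilibrium with prices $\pb'\leq\pb$ in which her bundle is at most $\xb^j$ in every coordinate.
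\end{proposition}
\begin{proof}
The same goods are valued in both auctions, so we may ignore the rest and assume that all prices are positive. Let $(\pb',\xb')$ be any equilibrium of the new auction. Suppose that $S=\{i\mid p'_i>p_i\}$ is non-empty. By \cref{lemma:compare}(ii), bidder $j$ spends strictly more on $S$ in the new equilibrium than in the old one. By \cref{lemma:compare}(i), she then spends $\beta\geq b$ on $S$ in the old one, a contradiction. So $\pb'\leq\pb$.

We next choose a set $S$ on which to rearrange $\xb'$. For each bid $k$ and good $i$, write
\[
g_{ki}\coloneqq p_ix^k_i,\qquad g'_{ki}\coloneqq p_ix'^k_i ,
\]
so that both allocations are valued at the old prices.
\begin{description}
\item[Case 1:] $\pb'\neq\pb$. Let $\lambda=\max_ip_i/p'_i>1$, and let $S$ be the set where it is attained. By \cref{lemma:compare}(ii), bidder $j$ buys from $S$ at $\pb$. By \cref{lemma:compare}(i), every bid that does so spends its whole budget on $S$ at $\pb'$.
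\item[Case 2:] $\pb'=\pb$. Let $\lambda=1$, and let $S$ consist of all the goods together with a cash good $0$. Let $g_{k0}$ and $g'_{k0}$ be bid $k$'s unspent budgets in the two equilibria. Revenue is unchanged, so $\sum_k(g_{k0}-g'_{k0})=\beta-b\geq0$.
\end{description}
In both cases $\xb'^j$ is supported on $S$, and
\begin{equation}
\label{eq:balance}
\sum_{i\in S}(g'_{ki}-g_{ki})\geq0\quad(k\neq j),
\qquad
\sum_k(g_{ki}-g'_{ki})\geq0\quad(i\in S).
\end{equation}
Moreover, if $i\in S$ and $g_{ki}>0$, then $i$ still has the best bang per buck for $k$ at $\pb'$, because no price has fallen by a larger factor.

Form a directed bipartite graph on the bids and $S$. Send flow $g'_{ki}-g_{ki}$ from $i$ to $k$ where this is positive, and flow $g_{ki}-g'_{ki}$ from $k$ to $i$ where that is positive. By \eqref{eq:balance}, every vertex except $j$ has inflow at least its outflow. The flow therefore decomposes into directed cycles and simple paths that start at $j$. Let $g''$ be obtained from $g$ by making only the changes that correspond to the paths.

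Each $g''_{ki}$ lies between $g_{ki}$ and $g'_{ki}$. So it is non-negative, and it is positive only if $i$ has the best bang per buck for $k$ at $\pb'$. As $g''$ differs from $g'$ by cycles, each bid and each element of $S$ has the same total under $g''$ as under $g'$. Give bid $k$ the quantity $g''_{ki}/p_i$ of each real good $i\in S$, and keep $\xb'$ on the other goods. Since $p'_i=p_i/\lambda$ on $S$, every bid spends the same amount at $\pb'$ as under $\xb'$, and every good clears. This is therefore an equilibrium. Finally, no path enters $j$, so $g''_{ji}\leq g_{ji}$ for all $i\in S$, and she receives nothing outside $S$.
\end{proof}

\subsection{Deposits}

\begin{theorem}
\label{theorem:deposit}
With deposits, there is a strategyproof mechanism that gives every bidder $j$ at least a fraction $e^{-\sigma^j}\geq1/e$ of her competitive surplus.
\end{theorem}
\begin{proof}
Fix an equilibrium $(\pb,\xb)$ of the reported auction, in which bidder $j$ bids $(\beta;\rb)$. Let $\mathcal N(\beta)$ be the closure of the set of pairs $e^{-\sigma^j(b)}(\yb,t)$, where $(\yb,t)$ is a contract with stake $b\leq\beta$. By \cref{lemma:contracts}(ii), the largest utility available to her in $\mathcal N(\beta)$ is
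\[
\sup_{0<b\leq\beta}e^{-\sigma^j(b)}u(b).
\]
By \cref{proposition:monotone} and \cref{lemma:contracts}(i), each term of this supremum is achieved by a pair whose bundle is at most $\xb^j$. These pairs lie in a compact set, so the supremum is also achieved by such a pair. Give it to her.

The bundles are feasible because $\xb$ is. Each payment is at most $\beta$ and at least the value of the bundle at $\pb^0$, since these bounds are preserved in the limit. Any report with budget $\beta'\leq\beta$ leads to a pair in $\mathcal N(\beta')\subseteq\mathcal N(\beta)$, so the truth is optimal. The guarantee follows by taking $b=\beta$ and using \cref{lemma:contracts}(iii).
\end{proof}

\subsection{Private budgets}

When budgets can be overstated, a bidder could choose a large stake and rely on the cash refund in \eqref{eq:contract} to make it affordable. We therefore offer only contracts that carry no refund.

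Call the contract \eqref{eq:contract} \emph{full} if $\pb\cdot\xb^j=b$, so that its payment equals its stake. Bidder $j$'s \emph{menu} $\menu^j$ is the closure of the set consisting of $(\bm0,0)$ and all full contracts, over all stakes and all generating values. It depends only on the other bids. By \cref{lemma:contracts}(i), every item $(\yb,t)\in\menu^j$ satisfies $\yb\leq e\,\ssb$ and $t\geq\pb^0\cdot\yb$.

\begin{lemma}
\label{lemma:menu}
Let $(\pb,\xb)$ be an equilibrium in which bidder $j$ bids $(\beta;\rb)$, and let $0\leq T\leq\beta$. Among the items of $\menu^j$ with $t\leq T$, there is one that maximises $\rb\cdot\yb-t$ and satisfies $\yb\leq e\,\xb^j$. If $T>0$, it can be chosen with $\yb\leq e^{\sigma^j(T)}\xb^j$, and its utility is at least $u(T)$.
\end{lemma}
\begin{proof}
First let $T>0$, and put $v=\sup_{0<b\leq T}u(b)\geq0$. An item with $t\leq T$ is either $(\bm0,0)$ or a limit of full contracts whose stakes tend to $t$. By \cref{lemma:contracts}(ii) and the continuity of $u$ at $T$, its utility is at most $v$.

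Now fix $b\in(0,T]$. We show that some item has payment at most $b$, utility at least $u(b)$, and bundle at most $e^{\sigma^j(T)}\xb^j$. By \cref{proposition:monotone}, the bid $(b;\rb)$ has an equilibrium $(\pb',\xb')$ with $\xb'^j\leq\xb^j$. Let $b'=\pb'\cdot\xb'^j$.
\begin{itemize}
\item If $b'=b$, take the associated contract, which is full.
\item If $0<b'<b$, then $\alpha(\pb')=1$, and $(\pb',\xb')$ is also an equilibrium for the bid $(b';\rb)$. Take the associated full contract with stake $b'$. Its utility is $b'(e^{D(\pb')/b'}-1)$. This is at least $b(e^{D(\pb')/b}-1)=u(b)$, because $(e^z-1)/z$ increases with $z$.
\item If $b'=0$, then $\alpha(\pb')=1$, and $D(\pb')=0$ by \cref{lemma:subgradient}. So $u(b)=0$, and we take $(\bm0,0)$.
\end{itemize}
In each case the bound on the bundle follows from \cref{lemma:contracts}(i), as $\sigma^j(\cdot)$ is non-decreasing. Letting $u(b)$ approach $v$ and passing to a convergent subsequence gives the required item.

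For $T=0$, take a limit point of the optimal items just constructed as $T\downarrow0$. It has payment zero and bundle at most $e\,\xb^j$, and it is at least as good as every item with payment zero.
\end{proof}

\begin{theorem}
\label{theorem:private}
With private budgets, there is a strategyproof mechanism for $\auction$ that gives every bidder at least her competitive surplus in $\auction_{1/e}$.

More generally, fix $\bar\sigma\in(0,1]$ and let $\rho=e^{-\bar\sigma}$. With private budgets, there is a strategyproof mechanism for $\auction$ in which every bidder whose market share in $\auction_\rho$ is at most $\bar\sigma$ obtains at least her competitive surplus in $\auction_\rho$.
\end{theorem}
\begin{proof}
The first statement is the case $\bar\sigma=1$ of the second. Define equilibria, menus and market shares with respect to $\auction_\rho$, and fix an equilibrium $(\pb,\xb)$ for the reported bids. Let $\bar b^j=\bar\sigma R^j/(1-\bar\sigma)$ if $\bar\sigma<1$, and $\bar b^j=\infty$ otherwise. Then $\sigma^j(b)\leq\bar\sigma$ exactly when $b\leq\bar b^j$. If $\bar b^j=0$, give bidder $j$ the item $(\bm0,0)$. Otherwise, give her the item provided by \cref{lemma:menu} with $T=\min\{\beta^j,\bar b^j\}$.

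Her bundle is at most $e^{\bar\sigma}\xb^j=\xb^j/\rho$. The allocation $\xb$ is feasible in $\auction_\rho$, so the bundles are feasible in $\auction$. Her payment is at most her reported budget and at least the value of her bundle at $\pb^0$, and her utility is non-negative.

Neither $\menu^j$ nor $\bar b^j$ depends on her report. Whatever she reports, she receives an item of $\menu^j$ with $t\leq\bar b^j$, and this gives her utility $-\infty$ unless $t$ is also within her true budget. If $\bar b^j>0$, the truthful report gives her the best item that meets both conditions. If $\bar b^j=0$, her report makes no difference. So the mechanism is strategyproof.

Finally, if $\sigma^j\leq\bar\sigma$, then $T=\beta^j$. Her utility is then at least $u(\beta^j)$, which is at least her competitive surplus in $\auction_\rho$ by \cref{lemma:contracts}(iii).
\end{proof}

\subsection{Searching over finitely many stakes}
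\label{section:computing}

For a given stake, the constructions above need one equilibrium and one flow decomposition. Restricting the stakes therefore gives approximate mechanisms that can be computed with the same operations as \cref{theorem:public}.

In \cref{theorem:deposit}, suppose that budgets are known to be at least $b_0>0$, and allow only the stakes $b_0(1+\varepsilon)^k$ with $k=0,1,\ldots$. The same proof shows that the mechanism remains exactly strategyproof. The guarantee falls by a factor of at most $1+\varepsilon$, because lowering the stake cannot raise $\sigma^j(b)$ or lower $\alpha(\pb(b))$.

In \cref{theorem:private}, we may try only the stakes $T/N,2T/N,\ldots,T$, and choose the best of the corresponding items from the proof of \cref{lemma:menu}. Feasibility and the surplus guarantee are unaffected. The concave function $\Delta$ in \eqref{eq:delta} is locally Lipschitz, with derivative $\log\alpha(\pb(b))$ almost everywhere. So $\log(u(b)+b)$ has derivative $(b-D(\pb(b)))/b^2\geq0$ almost everywhere, and $u(b)+b$ is non-decreasing. Rounding a stake up to the grid thus loses at most $T/N$, and no misreport gains bidder $j$ more than $\beta^j/N$.

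\section{Approximating Liquid Welfare}
\label{section:liquid}

Competition can drive every bidder's surplus to zero even when the goods are valuable, so \cref{theorem:private} does not by itself guarantee welfare. Capping the budgets softens competition. We show that the surpluses at logarithmically many caps together account for a constant fraction of the competitive revenue, and we let each bidder combine items from all the corresponding menus. The idea of mixing over logarithmically many degrees of rationing comes from \citet{HR2008}.

The auction is costless in this section. The optimal \emph{liquid welfare} is
\[
W^*\coloneqq\max\Bigl\{\sum_j\min\{\beta^j,\rb^j\cdot\yb^j\}\Bigm|\yb^j\geq\bm0,\ \sum_j\yb^j\leq\ssb\Bigr\}.
\]

\subsection{The mechanism}

Let $H=2\log_2m+14$ and $\ssb'=\ssb/(eH)$. A \emph{cap} is either $\infty$ or an integer power of $2$. For a cap $B$, let $\auction^B$ be the auction with supply $\ssb'$ and budgets $\min\{\beta^j,B\}$. Fix an equilibrium $(\pb^B,\xb^B)$ of it, and let $\menu^{j,B}$ be bidder $j$'s menu in it. Write $\pb=\pb^\infty$ and $P=\pb\cdot\ssb'$, and let $P^j$ be the revenue of $\auction^\infty$ without bidder $j$.

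Let $\caps^j$ consist of $\infty$ and the powers of $2$ in $[P^j/(16m),\,2P^j]$. Bidder $j$ is offered every sum
\[
\sum_{B\in\caps^j}(\yb_B,t_B),\qquad(\yb_B,t_B)\in\menu^{j,B},\quad t_B\leq B,
\]
and receives the best one that her reported type can afford. A best sum exists by compactness, and each of its terms has $t_B\leq\min\{\beta^j,B\}$. By \cref{lemma:menu} with $T=t_B$, we can replace each term by one that is no worse, costs no more, and satisfies $\yb_B\leq e\,\xb^{B,j}$. The mechanism selects a best sum of this form.

\subsection{Correctness}

The offer made to a bidder depends only on the other bids, so truthful reporting is optimal. Let $U^j$ be her utility. If $P=0$, then all values are zero and nothing is allocated, so we assume that $P>0$. Call bidder $j$ \emph{dominant} if $P^j<P/2$.

\begin{lemma}
\label{lemma:liquid-feasible}
The bundles can be supplied together.
\end{lemma}
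\begin{proof}
By \cref{corollary:impact}, $0\leq P-P^j\leq\pb\cdot\xb^{\infty,j}$. A dominant bidder therefore spends more than $P/2$, so there is at most one. She has at most $\log_2m+6$ finite caps. All other bidders' finite caps lie in $[P/(32m),2P]$, which contains at most $\log_2m+7$ powers of $2$. Including $\infty$, at most $H$ caps are in use, and each accounts for at most $e\,\ssb'=\ssb/H$.
\end{proof}

\begin{lemma}
\label{lemma:dominant}
If bidder $j$ is dominant, then $\min\{U^j,\beta^j\}\geq P/7$.
\end{lemma}
\begin{proof}
We have seen that $\beta^j>P/2$. Using only the cap $\infty$, she obtains at least $D(\pb)$ by \cref{lemma:menu} and \cref{lemma:contracts}(iii). Let $(\pb^0,\xb^0)$ be an equilibrium of $\auction^\infty$ without her. If bidder $k$ buys good $i$ there, then $\alpha^k(\pb)\geq\alpha^k(\pb^0)p^0_i/p_i$. If she keeps some cash, then $\alpha^k(\pb)\geq1=\alpha^k(\pb^0)$. Taking logarithms and weighting by the way she divides her budget,
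\[
\beta^k\log\alpha^k(\pb)\geq\beta^k\log\alpha^k(\pb^0)-\sum_{i:\,p^0_i>0}p^0_ix^{0,k}_i\log\frac{p_i}{p^0_i}.
\]
Summing over $k\neq j$ and applying Jensen's inequality gives $D(\pb)\geq P-P^j-P^j\log(P/P^j)$, where the last term is zero if $P^j=0$. The right-hand side decreases in $P^j$ on $[0,P]$, so it is at least $(1-\log2)P/2>P/7$.
\end{proof}

\begin{lemma}
\label{lemma:not-dominant}
If no bidder is dominant, then $\sum_j\min\{U^j,\beta^j\}\geq P/32$.
\end{lemma}
\begin{proof}
Let $B_0$ be the power of $2$ in $(P/(16m),P/(8m)]$, and let $\caps$ be the set of powers of $2$ in $[B_0,P)$. Then $\caps\subseteq\caps^j$ for every $j$. The prices $\pb^B$ are non-decreasing in $B$, by \cref{proposition:monotone} applied to one bidder at a time. They equal $\pb$ for $B\geq P$, because nobody spends more than $P$ in $\auction^\infty$.

Let $\qb^B$ be the coordinatewise maximum of $\pb^B$ and $\pb/2$. Then $\qb^{B_0}\cdot\ssb'\leq P/2+mB_0\leq5P/8$, whereas $\qb^B\cdot\ssb'=P$ for $B\geq P$. Telescoping and using market clearing,
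\begin{equation}
\label{eq:telescope}
\frac{3P}{8}\leq\sum_jI^j,
\qquad\text{where}\qquad
I^j\coloneqq\sum_{B\in\caps}(\qb^{2B}-\qb^B)\cdot\xb^{2B,j}.
\end{equation}

Fix $j$, write $\alpha$ and $\rb$ for $\alpha^j$ and $\rb^j$, and let $\ell(B)=\log\min\{2,\alpha(\pb^B)/\alpha(\pb)\}$. This is non-increasing in $B$, and $0\leq\ell(B)\leq\min\{1,\alpha(\pb^B)-1\}$. Suppose that she buys good $i$ in $\auction^{2B}$ and that $q^{2B}_i>q^B_i$. Then
\[
q^{2B}_i=p^{2B}_i=\frac{r_i}{\alpha(\pb^{2B})}\leq\frac{r_i}{\alpha(\pb)}e^{-\ell(2B)},
\qquad
q^B_i\geq\max\Bigl\{\frac{r_i}{\alpha(\pb^B)},\frac{r_i}{2\alpha(\pb)}\Bigr\}=\frac{r_i}{\alpha(\pb)}e^{-\ell(B)}.
\]
Since $1-e^{-z}\leq z$, we get $q^{2B}_i-q^B_i\leq p^{2B}_i(\ell(B)-\ell(2B))$. Hence
\[
I^j\leq\sum_{B\in\caps}\min\{\beta^j,2B\}\,\bigl(\ell(B)-\ell(2B)\bigr).
\]

If $\beta^j<2B_0$, then $I^j\leq2B_0$. Such bidders contribute at most $P/4$ in total to \eqref{eq:telescope}. Otherwise, let $B^*$ be the largest element of $\caps$ with $2B^*\leq\beta^j$. A term with $B<B^*$ is at most $2B\ell(B)$. The remaining terms sum to at most $4B^*\ell(B^*)$, because either $\beta^j<4B^*$ or $B^*$ is the largest element of $\caps$. Thus $I^j\leq4V^j$, where
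\[
V^j\coloneqq\sum_{B\in\caps,\ B\leq B^*}B\,\ell(B).
\]
The caps in this sum add up to less than $2B^*\leq\beta^j$, so $V^j\leq\beta^j$. For the same reason, she can afford to take, at each of these caps, the item of \cref{lemma:menu} with $T=B$. That item gives her at least $B(\alpha(\pb^B)-1)\geq B\ell(B)$, so $V^j\leq U^j$. Now \eqref{eq:telescope} yields $P/8\leq4\sum_j\min\{U^j,\beta^j\}$.
\end{proof}

\begin{theorem}
\label{theorem:liquid}
For costless auctions with private budgets, there is a strategyproof mechanism whose bundles $\yb^j$ and utilities $U^j$ satisfy
\[
\sum_j\min\{\beta^j,\rb^j\cdot\yb^j\}\;\geq\;\sum_j\min\{\beta^j,U^j\}\;\geq\;\frac{W^*}{32(1+eH)},
\qquad H=2\log_2m+14 .
\]
\end{theorem}
\begin{proof}
The mechanism is feasible by \cref{lemma:liquid-feasible}. The first inequality holds because payments are non-negative. By \cref{lemma:dominant,lemma:not-dominant}, it remains to show that $W^*\leq(1+eH)P$. Bidders with $\alpha^j(\pb)>1$ exhaust their budgets in $\auction^\infty$, so they contribute at most $P$ to $W^*$. The others have $\rb^j\leq\pb$, so they contribute at most $\pb\cdot\ssb=eHP$.
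\end{proof}

The logarithm in the second inequality is necessary, by an example of \citet{HR2008}. Take one unit of one good, independent standard exponential values, and very large budgets. By the envelope formula, a bidder's expected utility in a strategyproof mechanism equals her expected allocation. Total expected utility is therefore at most $1$, while the expected largest value exceeds $\log m$.

\section{Limits on the Guarantees}
\label{section:limits}

The guarantees in \cref{theorem:public,theorem:deposit,theorem:private} take three different forms. We now show that both changes of form are necessary, and that the dependence on market share is of the right order. All the auctions in this section are costless. Recall that mechanisms are deterministic and never pay the bidders.

\begin{theorem}
\label{theorem:no-value}
For every $c\in(0,1]$, there are $m$ and $n$ for which the following holds, with unit supplies. Every mechanism that is strategyproof with deposits gives some bidder, at some profile, less than a fraction $c$ of the value she receives in any competitive equilibrium.
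\end{theorem}
\begin{proof}
Suppose that some mechanism contradicts this. Let $\varepsilon=c/24$, choose integers $K>4/c$ and $m\geq2K^2/\varepsilon^2$, and put $w_k=\varepsilon^{-2k}$. There are $K$ common goods, and each bidder also has a personal good that nobody else values. For $k\in[K]$, we use the following types, each with budget $2w_k$ and all unlisted values zero.
\[
\begin{array}{c|cc}
\text{type}&\text{personal good}&\text{common good }k\\\hline
X_k&\varepsilon w_k&(1+\varepsilon^2)w_k\\
Y_k&2w_k/\varepsilon&w_k/\varepsilon\\
Z_k&0&w_k
\end{array}
\]

Draw the bidders' types independently and uniformly from the $2K$ types $Y_k$ and $Z_k$. Some bidder $j$ receives at most $K/m$ of the common goods in expectation. We can therefore fix types for the others such that she receives at most $2K^2/m\leq\varepsilon^2$ of the common goods whenever she reports any $Y_k$ or $Z_k$. Let $a(\cdot)$ be her quantity of her personal good as a function of her report. Let $g_k$ and $t_k$ be her quantity of common good $k$ and her payment when she reports $X_k$.

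If she has type $X_k$, she receives all of common good $k$ in every competitive equilibrium. To see this, note that her total value for the goods is below her budget. She cannot exhaust it, so her best bang per buck is $1$ and the price of that good is at least $(1+\varepsilon^2)w_k$. No bidder of type $Z_k$ buys at this price. Nor does a bidder of type $Y_k$, whose personal good costs at most $2w_k$ and so has better bang per buck. The assumed guarantee now implies $g_k\geq c-\varepsilon$.

Type $Z_k$ could report $X_k$, so $w_kg_k-t_k\leq\varepsilon^2w_k$. The utility of type $X_k$ is thus at most $\varepsilon w_ka(X_k)+2\varepsilon^2w_k$. For $k\geq2$ she could report $Y_{k-1}$, which has a smaller budget, and pay at most $2w_{k-1}=2\varepsilon^2w_k$. It follows that
\[
a(X_k)\geq a(Y_{k-1})-4\varepsilon ,
\]
and this also holds for $k=1$ if we set $a(Y_0)=0$. Finally, type $Y_k$ could report $X_k$ and pay at most $2w_k$. Dividing that incentive constraint by $w_k/\varepsilon$ gives
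\[
2a(Y_k)+\varepsilon^2\geq2a(X_k)+(c-\varepsilon)-2\varepsilon .
\]
Together these inequalities give $a(Y_k)\geq a(Y_{k-1})+c/2-6\varepsilon=a(Y_{k-1})+c/4$. So $a(Y_K)\geq Kc/4>1$, which exceeds the supply.
\end{proof}

The next proof hides a favourite good among many otherwise identical ones, a device taken from Theorem~3.6 of \citet{CGG2013}.

\begin{theorem}
\label{theorem:no-surplus}
For every $c\in(0,1]$, there are $m$ and $n$ for which the following holds, with unit supplies. Every mechanism that is strategyproof with private budgets gives some bidder, at some profile, less than a fraction $c$ of her competitive surplus.
\end{theorem}
\begin{proof}
Choose an integer $K\geq(14/c)^2$, and let $\delta=1/\sqrt K$, $m=2K^2$ and $n=m^2$. Write $\bar y$ for the average coordinate of a bundle $\yb$. Type $X$ has budget $1/2$ and values every good at $(1+\delta)/n$. For $b\in\{1/K,2/K,\ldots,1\}$ and $h\in[n]$, type $Y_{b,h}$ has budget $b$ and values a bundle $\yb$ at $K(\bar y+by_h)$. We call $h$ its favourite good.

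Draw the bidders' types independently and uniformly from the $Y_{b,h}$. Some bidder $j$ has expected $\bar y^j$ at most $1/m$. The others have distinct favourites with probability at least $1/2$. We can therefore fix their types, with distinct favourites, so that the average of $\bar y^j$ over her reports $Y_{b,h}$ is at most $2/m$. For each fixed $b$, the average over $h$ is then at most $2K/m=1/K$.

Suppose that she has type $X$. We claim that some good has equilibrium price at most $1/n$. If not, the goods that are nobody's favourite cost more than $1/2$ in total, so another bidder, of type $Y_{b,h}$, buys one of them, say $i$. Then $p_h\geq(1+nb)p_i>b$. Everyone else values $h$ and $i$ equally, and so does not buy $h$. That bidder must then buy all of $h$, which she cannot afford. This proves the claim, so type $X$ has competitive surplus at least $\delta/2$.

Let $(\yb,t)$ be her outcome in the mechanism when she reports $X$. Let $b$ be the smallest positive multiple of $1/K$ that is at least $t$. Every type $Y_{b,h}$ can afford this outcome and could obtain it by reporting $X$. Averaging their incentive constraints over $h$ gives
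\[
K(1+b)\bar y-t\leq K(1/K+b),
\qquad\text{so}\qquad
\bar y\leq\frac{b}{1+b}+\frac2K\leq\frac{t}{1+t}+\frac3K .
\]
The utility of type $X$ is therefore
\[
(1+\delta)\bar y-t\leq\frac{t(\delta-t)}{1+t}+\frac6K\leq\frac{\delta^2}{4}+\frac6K<\frac7K\leq c\cdot\frac\delta2 .\qedhere
\]
\end{proof}

\begin{proposition}
\label{proposition:rate}
Let $N\geq2$, and consider two goods with supply $N$ each and $2N$ bidders with public budget $1$. Suppose that a strategyproof mechanism gives every bidder at least a fraction $1-\varepsilon$ of her competitive surplus whenever all market shares are at most $1/(N-1)$. Then $\varepsilon\geq1/(20N)$.
\end{proposition}
\begin{proof}
We may assume that $0\leq\varepsilon<1$. Let $\Lambda>2$ and $\eta=\varepsilon+2/\Lambda$. In the first profile, $N$ bidders have values $(\Lambda,\Lambda)$ and $N$ have values $(0,\Lambda)$. Equilibrium prices are $(1,1)$. In the second profile, one bidder $j$ of the first kind reports the values $\Lambda\pb'$ instead, where
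\[
\pb'=\Bigl(1-\frac1{4N},\,1+\frac1{4N}\Bigr).
\]
Equilibrium prices are then $\pb'$, and she spends $1/4$ on good $2$. In both profiles each good raises at least $N-1/4$. By \cref{corollary:impact}, it raises more than $N-2$ after any one bidder is removed, so the guarantee applies.

In the first profile, every bidder of the second kind must receive at least $1-\eta$ units. So we can choose $j$ to be a bidder of the first kind who receives at most $1+\eta$ units in total. Let $\yb$ be her bundle in the second profile. Payments lie in $[0,1]$, so strategyproofness gives $y_1+y_2\leq1+\eta+1/\Lambda$.

In the second profile, her own guarantee gives $\pb'\cdot\yb\geq1-\eta$. Each bidder of the second kind must receive an amount of good $2$ worth at least $1-\eta$ at $\pb'$, which leaves $y_2\leq1/4+\eta N$. Hence
\[
1-\eta\leq\pb'\cdot\yb=\Bigl(1-\frac1{4N}\Bigr)(y_1+y_2)+\frac{y_2}{2N}\leq1-\frac1{8N}+\frac{3\eta}2+\frac1\Lambda .
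\]
Letting $\Lambda\to\infty$ gives $\varepsilon\geq1/(20N)$.
\end{proof}

On the same profiles, the mechanisms of \cref{theorem:public,theorem:deposit} achieve $\varepsilon\leq1/(N-1)$.

\end{document}
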